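\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\GL}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Nest}{\mathbf{Nest}}
\newcommand{\Elim}{\mathbf{Elim}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Parallel Algorithm that Sparsifies All Random-Walk Polynomials of a Laplacian or SDDM Matrix at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
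\maketitle

\begin{abstract}
Let $D-M$ be an $n\times n$ Laplacian or SDDM matrix with $m$ non-zero entries. Its random-walk polynomials are the matrices $D-D\sum_k\gamma_k(D^{-1}M)^k$, where $\gamma$ is a probability distribution. Jindal and Kolev sparsified such a polynomial when $\gamma$ is a mixture of $T$ Binomial distributions whose common degree $N$ is a power of two. Up to powers of $\log n$ and $\log N$ their work is $\eps^{-2}m+\eps^{-4}nT$, and their depth grows with $\log N$. Later algorithms also treat one polynomial at a time, at a cost that grows with its degree.

We give a randomized parallel algorithm that sparsifies \emph{all} random-walk polynomials in one run. In $\wO(m+\eps^{-4}n)$ work and $\polylog(n/\eps)$ depth it finds $\wO(\eps^{-4}n)$ edges and explicit weights for them, linear in $\gamma$, that form a $(1\pm\eps)$-spectral sparsifier for every $\gamma$. Here $\wO$ hides only powers of $\log(n/\eps)$. Counting exact operations on real numbers, no bound depends on the degree, the edge weights or the condition number. A mixture of $T$ Binomials of arbitrary degrees is then sparsified in $\wO(\eps^{-4}n+\eps^{-2}T)$ further work.

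The exponent $4$ is optimal for the simultaneous problem. For $n^{-1/4}\le\eps\le1/6$ there is a Laplacian such that any edge set supporting sparsifiers of all its random-walk monomials has size $\Omega(\eps^{-4}n)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Spectral sparsifiers go back to Spielman and Teng~\cite{ST11}. Spielman and Srivastava~\cite{SS11} obtained $O(\eps^{-2}n\log n)$ edges by sampling with effective resistances. Peng and Spielman~\cite{PS14} sparsified the two-step walk of a graph without forming it, and built a parallel solver on this operation.

Cheng et al.~\cite{CCLPT15} considered general random-walk polynomials. Their running time is quadratic in the degree $N$, and polylogarithmic in $N$ for even monomials. Jindal and Kolev~\cite[Theorem 2.7]{JK15} treated mixtures of $T$ Binomial distributions of degree $N=2^k$, for Laplacian and SDDM matrices. Up to powers of $\log n$, their algorithm has
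\[
\text{work }\ \eps^{-2}m\log^2N+\eps^{-4}nT\log^5N\qquad\text{and depth }\ \log N+\log T .
\]

Jindal, Kolev, Peng and Sawlani~\cite{JKPS17} sparsified the $k$-step walk in time about $m+k^2\eps^{-2}n\log^4n$. They also report a personal communication of Y.~Cheng and D.~Cheng on logarithmic dependence on $k$ and on general polynomials. Murtagh, Reingold, Sidford and Vadhan~\cite{MRSV19} reached nearly linear time for odd monomials of polynomial degree. Ahmadinejad, Peebles, Pyne, Sidford and Vadhan~\cite{APPSV23} introduced singular value approximation and used it to sparsify walks of polynomial length in Eulerian digraphs; see Anand~\cite{A26} for singular value sparsifiers of optimal size. The powers of one singular value sparsifier approximate all powers of the walk, but they are dense in general.

Each of these algorithms is told which polynomial to sparsify, and selects edges for that polynomial. Those with a mild dependence on $N$ use repeated squaring, and so pass through $\log N$ graphs in sequence. On a weighted graph the number of genuinely different time scales is not polylogarithmic in $n$. We are not aware of an earlier proof that one edge set of nearly linear size serves all of them, even with unlimited computation.

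\section{Our Results}

As in~\cite{JK15}, a \emph{$\GL$-matrix} is a Laplacian or an SDDM matrix. It is written $D-M$, with $D=\mathrm{diag}(d)$ positive and $M$ symmetric and non-negative. We put
\[
P=D^{-1}M,\qquad B_k=D-DP^k,\qquad B_\gamma=\sum_{k\ge0}\gamma_kB_k=D-D\sum_{k\ge 0}\gamma_kP^k .
\]
We write $X\approx_\eps Y$ for $(1-\eps)Y\preceq X\preceq(1+\eps)Y$. The notation $\wO$ hides powers of $\log(n/\eps)$ and nothing else; we do not optimize these powers. We use a randomized PRAM with exact real numbers, on which arithmetic, comparison, floor, $\exp$ and $\log$ have unit cost. We make no claim about bit complexity.

\subsection{Simultaneous Sparsification of Matrix Polynomials}

A \emph{piece} is a function $t\mapsto(a+bt)\one_J(t)$, where $J$ is an interval, possibly unbounded and possibly restricted to the even or the odd integers. A \emph{schedule} is a matrix function $\sum_i\psi_i(t)G_i$, where each $G_i$ is a fixed symmetric matrix and each $\psi_i$ is a finite sum of pieces. Its \emph{size} is the total number of pieces and of non-zero entries of the $G_i$.

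\begin{thm}[All Polynomials at Once]\label{thm:main}
Given a $\GL$-matrix $D-M$ and $\eps\in(0,1/2)$, one can compute a schedule $\hB$ of size $\wO(\eps^{-4}n)$ in $\wO(m+\eps^{-4}n)$ work and $\polylog(n/\eps)$ depth, such that the following holds with high probability. For all integers $k\ge1$ simultaneously, $\hB(k)=D-\hM_k$ is a $\GL$-matrix and $\hB(k)\approx_\eps B_k$. Consequently
\[
\sum_{k\ge1}\gamma_k\hB(k)\approx_\eps B_\gamma
\]
for every probability distribution $\gamma$ on the non-negative integers.
\end{thm}

The distribution $\gamma$ may have infinite support, and it may be chosen after the output has been seen. For finitely described $\gamma$ the weights are cheap to evaluate.

\begin{thm}[Sparse Polynomials and Mixtures of Binomials]\label{thm:query}
Let $\gamma$ be a probability distribution with $\gamma_0<1$. From the schedule of Theorem~\ref{thm:main} one can compute, with high probability, a $\GL$-matrix $D-\hM\approx_{O(\eps)}B_\gamma$ with $O(\eps^{-2}n\log n)$ non-zero entries. The depth is $\polylog(n/\eps)+O(\log T)$ and the work is
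\[
\begin{cases}
\wO(\eps^{-4}n+T)&\text{if $\gamma$ is a list of $T$ exponents with their coefficients;}\\
\wO(\eps^{-4}n+\eps^{-2}T)&\text{if $\gamma$ is a mixture of $T$ Binomials of arbitrary degrees.}
\end{cases}
\]
\end{thm}

In comparison with~\cite[Theorem 2.7]{JK15}, the product $nT$ becomes a sum and the factor $\eps^{-2}$ in front of $m$ is gone. The degree is unrestricted, and it appears in neither the work nor the depth.

\subsection{Optimality}

A single polynomial needs only $\wO(\eps^{-2}n)$ edges, and we do not claim that $\eps^{-4}n$ work is needed to find them; compare Lemma~\ref{lem:static}. For the simultaneous problem, the term $\eps^{-4}n$ is optimal up to logarithmic factors.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $n^{-1/4}\le\eps\le1/6$. There is an $n\times n$ Laplacian $D-M$ (of a weighted graph with self-loops) such that any Laplacians $\hB_k\approx_\eps B_k$, $k\ge1$, use at least $2^{-13}\eps^{-4}n$ distinct edges in total.
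\end{thm}

\subsection{Nested Schur Complements}

Very long walks behave like Schur complements onto a shrinking set of vertices. This leads to a result about Gaussian elimination in a prescribed order.

\begin{thm}[All Schur Complements of a Chain]\label{thm:schur}
Let $L$ be the Laplacian of a connected graph, let $Y_0\supsetneq\dots\supsetneq Y_q\neq\emptyset$ be vertex sets, and let $\eps\in(0,1/2)$. In $\wO(m+\eps^{-4}n)$ work and $\polylog(n/\eps)$ depth one can compute $\wO(\eps^{-4}n)$ weighted edges, each labelled by an interval of indices. With high probability, for every $i$, the edges whose interval contains $i$ form a $(1\pm\eps)$-spectral sparsifier of the Schur complement of $L$ onto $Y_i$.
\end{thm}

Section~\ref{sec:core} proves Theorem~\ref{thm:schur}. Recursion on approximate Schur complements is a known device~\cite{DKPRS17,CGHPS20}. Our addition is a rule that stops an edge from being carried through many subproblems, with a potential function that pays for it. Sections~\ref{sec:heat} and~\ref{sec:alltimes} sparsify a continuous-time walk at all times. The clusters used there follow the classical picture of metastable hierarchies~\cite{FW}. Section~\ref{sec:poly} returns to discrete time, and Section~\ref{sec:lower} proves the lower bound.

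\section{Algorithmic Background}

A \emph{graph} has non-negative weights $\omega_e$, may have parallel edges, and is identified with its Laplacian. We write $G(x,y)=x^{\mathrm T}Gy$ and $G(x)=\|x\|_G^2=G(x,x)$, and pad matrices with zeros when needed. A vector of positive \emph{masses} is identified with its diagonal matrix. The Schur complement is the graph given by $\SC(G,Y)(x)=\min\{G(y):y_Y=x_Y\}$. The effective resistance $R(u,v)$ of a connected graph $L$ is the least number with $(x_u-x_v)^2\le R(u,v)L(x)$ for all $x$. It is a metric, and Schur complements preserve it.

Fix a small constant $c>0$. Let $\eta$ be the largest power of $1/2$ below $c\eps/\log^3(n/\eps)$, and put
\[
\Lambda=(n/\eta)^{30},\qquad \delta=\Lambda^{-1/2},\qquad \alpha=c\eta^2/\log^2\Lambda .
\]
A plain $\approx$ means $\approx_{O(\eta)}$. Our errors will add up to $O(\eta\log^2\Lambda)$, which is a small multiple of $\eps$. Every subroutine has depth $\polylog\Lambda$, so we state only its work. Each sampling routine, also on a small subgraph, is run with enough samples to fail with probability at most $1/\Lambda$. We assume throughout that none fails.

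\subsection{Prior Algorithms}

\begin{thm}[{\cite[Theorems 1.1 and 7.1]{SZ23}}]\label{thm:SZ}
Let $L$ be a connected graph with $m$ edges.

a. For any $b$ one can find $y$ with $\|y-L^+b\|_L\le\Lambda^{-2}\|L^+b\|_L$ in $\wO(m)$ work.

b. If $\omega_eR(e)=O(\alpha)$ for every edge, then for any vertex set $Y$ one can find a graph $S\approx\SC(L,Y)$ with at most $m$ edges in $\wO(m)$ work.
\end{thm}

Part (a) applies to SDDM systems after adding a ground vertex. With the random projection of~\cite{SS11} it gives, in $\wO(m)$ work, points $\phi_v\in\mathbb R^{O(\log\Lambda)}$ whose distances $\lambda(u,v)=\|\phi_u-\phi_v\|$ satisfy $R\le\lambda^2\le2R$. The weights do not affect the accuracy needed, since an error vector $y$ changes a coordinate of $\phi_u-\phi_v$ by at most $\|y\|_L\sqrt{R(u,v)}$.

The \emph{leverage} of a graph $G$ is $\ell(G)=\sum_e\omega_e\lambda_e^2$. It is the sum of the form $G$ over the coordinates of $\phi$, so it is monotone under $\preceq$. If $G\preceq O(1)L$ has vertex set $Y$, then $G\preceq O(1)\SC(L,Y)$ and
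\begin{equation}\label{eq:foster}
\ell(G)\le2\operatorname{tr}\big(G\cdot\SC(L,Y)^+\big)=O(|Y|).
\end{equation}

\begin{lem}[{Squaring; \cite[Lemmas 4.3, 4.4]{CCLPT15}, \cite[Lemma 4.1]{JK15}}]\label{lem:square}
Let $D-\hM\approx_\zeta D-M$ be $\GL$-matrices with $M\succeq0$. Then $D-\hM D^{-1}\hM\approx_\zeta D-MD^{-1}M$.
\end{lem}

\subsection{Sampling from Product Graphs}

For a distribution $\pi$ on vertices let $\pi x$ and $\Var_\pi(x)$ be the mean and variance of $x$. The graph $\pi\times\pi'$ is defined by
\begin{equation}\label{eq:product}
(\pi\times\pi')(x)=\E_{u\sim\pi,\,v\sim\pi'}(x_u-x_v)^2=(\pi x-\pi'x)^2+\Var_\pi(x)+\Var_{\pi'}(x).
\end{equation}
In particular $\Var_\pi=\frac12\pi\times\pi$. A \emph{product graph} is a sum $G=\sum_ic_i\,\pi_i\times\pi_i'$ with $c_i\ge0$. A \emph{cost} is a function $\varrho(u,v)=a\lambda(u,v)^2+\nu_u+\nu_v$ with $a,\nu\ge0$, and $\varrho(G)=\sum_ic_i\E_{u\sim\pi_i,v\sim\pi_i'}\varrho(u,v)$. We often use
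\[
\varrho_t(u,v)=\lambda(u,v)^2/t+1/d_u+1/d_v .
\]

\begin{lem}[Sampling]\label{lem:sample}
Suppose a matrix $A$ satisfies $G\preceq O(1)A$, and $(x_u-x_v)^2\le O(1)\varrho(u,v)A(x)$ for all edges $uv$ of $G$. Preprocess each distribution, in work nearly linear in its support. Then in $\wO(\#\text{terms}+\varrho(G)/\alpha)$ work one can draw a graph $\widetilde G$ of $\lceil\varrho(G)/\alpha\rceil$ independent edges with
\[
\E\widetilde G=G\qquad\text{and}\qquad-\eta A\preceq\widetilde G-G\preceq\eta A .
\]
Weight times cost is the same for all these edges, and sums to $\varrho(G)$. The error bound also holds if $G$ is a sum of product graphs that are sampled independently.
\end{lem}

\begin{proof}
Draw pairs with probability proportional to weight times cost, and reweight them to be unbiased. Each sample is $\preceq O(\alpha)A$, so the matrix Bernstein inequality~\cite{T12} gives the error bound. To draw a pair, choose the term $i$, then $u$ from its marginal, then $v$ given $u$. The probability of a range of $u$, or of $v$, is determined by prefix sums of $\pi$, $\pi\phi$, $\pi\|\phi\|^2$ and $\pi\nu$. So each choice is a binary search.
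\end{proof}

Sampling a graph $G$ with $n'$ vertices and $m'$ edges, applying Theorem~\ref{thm:SZ}.b and rescaling gives
\begin{equation}\label{eq:approxschur}
(1-O(\eta))\SC(G,Y)\preceq\widetilde S\preceq\SC(G,Y)
\end{equation}
with $\wO(n'\eta^{-2})$ edges in $\wO(m'+n'\eta^{-2})$ work. Disconnected graphs are treated by components.

\subsection{Monomials of Polynomial Degree}

The \emph{double cover} of a Laplacian $D-M$ is the bipartite graph with adjacency matrix $\left(\begin{smallmatrix}0&M\\M&0\end{smallmatrix}\right)$. Its $k$-th monomial takes the value $2B_k(x)$ at $(x,x)$. So a sparsifier for the cover gives one for $B_k$, by merging the two copies of each vertex and halving the weights. The next lemma combines ideas from~\cite{CCLPT15,JKPS17,MRSV19} in the form we need.

\begin{lem}\label{lem:static}
Let $D-M$ be a Laplacian with $n'$ vertices and $m'$ non-zero entries. After $\wO(m')$ preprocessing, for any given $1\le k\le\Lambda^4$ one can compute a graph $\approx B_k$ with $\wO(n'\eta^{-2})$ edges in $\wO(n'\eta^{-2})$ work.
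\end{lem}

\begin{proof}
We may assume that the graph is connected and bipartite. For $s\in[-1,1)$ we have $1/(1-s^k)\le1+1/(k(1-s))$ if $k$ is odd or $s\ge0$. A vector supported on one side has equal weight on the eigenvalues $s$ and $-s$ of $P$. Hence $(x_u-x_v)^2\le2\varrho_k(u,v)B_k(x)$ if $k$ is odd or $u,v$ are on the same side.

We store an approximation of $B_a$, for even $a$, as $D(I-X)$, where $X$ is a stochastic matrix that preserves the sides. Let $Y$ be such a matrix for $B_b$, or let $Y=P$ and $b=1$. With $X_v,Y_v$ denoting rows,
\[
G(x):=\|x\|_D^2-\langle Xx,Yx\rangle_D=\tfrac12\sum_vd_v\,(X_v\times Y_v)(x)
\]
is a product graph. Let $\zeta,\zeta'$ be the relative errors of $X,Y$, and put $\Delta=X-P^a$. As $B_a\preceq D$, we have $\|\Delta x\|_D^2\le\zeta^2B_a(x)$. Also $|\langle\Delta x,P^bx\rangle_D|\le\zeta B_a(x)$, and $B_a\preceq B_{a+b}$. The same bounds hold for $Y$, where $\zeta'=0$ if $b=1$. Thus $G\approx_{\zeta+\zeta'+\zeta\zeta'}B_{a+b}$. If $X=Y$, then Lemma~\ref{lem:square} improves the error to $\zeta$.

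The degrees of $G$ are at most $d$, and $B_{a+b}\preceq(a+b)B_1$. So $\varrho_{a+b}(G)=O(n')$. We sample $G$ with $A=B_{a+b}$ and divide by $1+\eta$, which keeps the degrees at most $d$. Start from $X=Y=P$, square repeatedly, and multiply along the binary expansion of $k$, with a possible factor $P$ last. The error is $O(\eta\log^2\Lambda)$. Running the procedure with $\eta/\log^2\Lambda$ in place of $\eta$ proves the lemma.
\end{proof}

\section{Core Recursive Algorithm}\label{sec:core}

In this section we prove Theorem~\ref{thm:schur}, in a stronger form. Let $L$ be connected and let $Y_0\supseteq\dots\supseteq Y_q\ne\emptyset$ with $q=O(n)$. Put $X_i=Y_{i-1}\setminus Y_i$. Fix a balanced binary tree of intervals $I\subseteq[1:q]$, and let $X_I=\bigcup_{i\in I}X_i$ and $Y_I=Y_{\min I-1}$. If all edges of a graph meet a set $X$, we call an edge \emph{inner} when both its ends are in $X$, and a \emph{boundary edge} otherwise.

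\begin{lem}\label{lem:nest}
In $\wO(m+n\eta^{-4})$ work one can compute graphs $\Pi_I$ on $Y_{\max I}$, graphs $H_i$ on $Y_{i-1}$ whose edges all meet $X_i$, and a score $s_e>0$ for each boundary edge of each $H_i$, such that:

a. $H_i+\sum_{I\ni i}\Pi_I\approx_{O(\eta\log^2\Lambda)}\SC(L,Y_{i-1})$ for every $i$.

b. There are $\wO(n\eta^{-4})$ edges in total. Every subgraph $H$ of $H_i$ has at most $1+2\ell(H)/\alpha$ edges.

c. For every $\rho>0$, the boundary edges of $H_i$ with $s_e\le\rho$ form a graph $K$ with $K_{X_iX_i}\preceq\rho(H_i)_{X_iX_i}$.

d. $\sum_i\ell(H_i)=\wO(n\eta^{-2})$ and $\sum_i\sum_es_e\ell(e)=\wO(n)$.
\end{lem}

Theorem~\ref{thm:schur} follows from (a) and (b), after repeating the last set of the chain.

To see the difficulty, attach a path of heavy edges to the centre of a large star, and eliminate the path in order, starting at the centre. At each step the whole star moves to a new centre. Our algorithm recognizes boundary edges that are light compared with their surroundings, and moves them past many steps at once.

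\subsection{Ports and Scores}

Let all edges of $G$ meet $X$. For $w\in X$ let $c_w$ be the total weight of the boundary edges at $w$, and let $\pi^w$ be the weighted distribution of their other ends. Form $G^\circ$ by replacing these edges with one edge of weight $c_w$ to a new vertex, the \emph{port} of $w$. Let $x^\circ$ equal $x$ on $X$ and $\pi^wx$ at the port of $w$. Then $G^\circ$ has at most $2|X|$ vertices, and
\begin{equation}\label{eq:ports}
G(x)=G^\circ(x^\circ)+\sum_wc_w\Var_{\pi^w}(x).
\end{equation}
Conversely, let $S$ be a graph on the vertices of $G^\circ$ in which the port of $w$ has degree at most $tc_w$. By~\eqref{eq:product}, the form $S(x^\circ)+t\sum_wc_w\Var_{\pi^w}(x)$ is a product graph: replace each port by its distribution, and use the remaining variance as a term $\pi^w\times\pi^w$. We call it the \emph{expansion} of $S$.

The routine $\Elim(G,X')$ eliminates a set $X'\subseteq X$. It computes an approximation~\eqref{eq:approxschur} of the Schur complement of $G^\circ$ that eliminates $X'$, expands it with $t=1$, and samples with cost $\lambda^2$. By~\eqref{eq:ports}, the graph being sampled approximates the Schur complement of $G$ from below. So the output has leverage at most $\ell(G)$. If $G\preceq O(1)L$ lives on $Y$, then the total error is between $\pm O(\eta)\SC(L,Y\setminus X')$. The work is $\wO(\#\text{edges}+(|X|+\ell(G))/\alpha)$.

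Now let all edges of $H$ meet $X$, and let $H_{XX}$ be invertible. Recall that $H_{XX}^{-1}$ is entrywise non-negative. For $w\in X$ and a boundary edge $e$ at $w$, define
\[
f(w)=\sum_{\text{boundary }e'\ni w}\omega_{e'}\lambda_{e'},\qquad g=H_{XX}^{-1}f,\qquad r_e=g(w)/\lambda_e .
\]
The \emph{potential} of $H$ is $\Psi=f^{\mathrm T}H_{XX}^{-1}f=\sum_er_e\ell(e)$. We will bound potentials with the following form of the Cauchy--Schwarz inequality, valid for any vertices $w_e$, weights $\omega_e\ge0$ and numbers $a_e$:
\begin{equation}\label{eq:CS}
\sum_e\omega_e\one_{w_e}\one_{w_e}^{\mathrm T}\preceq A\quad\Longrightarrow\quad\Big\|\sum_e\omega_ea_e\one_{w_e}\Big\|_{A^{-1}}^2\le\sum_e\omega_ea_e^2 .
\end{equation}
For instance, $\Psi\le\ell(H)$.

\begin{lem}[Early Elimination]\label{lem:push}
Let $K$ consist of boundary edges with $r_e\le\rho$. Then $K_{XX}\preceq\rho H_{XX}$. If $\rho=\vartheta^2$, and $S$ is obtained from $K+\vartheta H$ by eliminating $X$, then $(H-K)+S\approx_{3\vartheta}H$.
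\end{lem}

\begin{proof}
The symmetric matrix $\rho H_{XX}-K_{XX}$ has non-positive off-diagonal entries. It maps the positive vector $g$ to a non-negative vector, because $K_{ww}g(w)=\sum_{e\in K,\,e\ni w}\omega_er_e\lambda_e\le\rho f(w)$. After scaling rows and columns by $g$ it is diagonally dominant, so it is positive semidefinite.

Let $G=K+\vartheta H$, and let $y$ be the $G$-orthogonal projection of $x$ onto the vectors supported on $X$. Then $S(x)=G(x)-G(y)$ and
\[
\vartheta H(y)\le G(y)=G(y,x)\le\sqrt{K(y)K(x)}+\vartheta\sqrt{H(y)H(x)}\le2\vartheta\sqrt{H(y)H(x)} .
\]
Hence $H(y)\le4H(x)$ and $G(y)\le4\vartheta H(x)$. Finally, $(H-K+S)(x)=(1+\vartheta)H(x)-G(y)$.
\end{proof}

\subsection{Recursive Construction}

Put $\vartheta=\eta\log\Lambda$. We approximate $\SC(L,Y_0)$ by~\eqref{eq:approxschur}, sample the result with cost $\lambda^2$, and pass it to the root of the tree.

\begin{algorithm}[H]
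\caption{$\Nest(I,G)$}
1. Let $H$ consist of the edges of $G$ that meet $X=X_I$. Put the other edges into $\Pi_I$.

2. Compute scores $s_e\in[r_e,r_e+1/\Lambda]$. If $I=\{i\}$, output $H_i=H$ with these scores and stop.

3. Let $K$ consist of the boundary edges with $s_e\le\vartheta^2$, and let $H'=H-K$.

4. Add $\Elim(K+\vartheta H,X)$ to $\Pi_I$.

5. For the children $I_1,I_2$ of $I$, run $\Nest(I_1,H')$ and $\Nest(I_2,\Elim(H',X_{I_1}))$ in parallel.
\end{algorithm}

The invariant is that $G+\sum_{J\supsetneq I}\Pi_J$ approximates $\SC(L,Y_I)$. Steps 3 and 4 add an error $O(\vartheta)$, by Lemma~\ref{lem:push}. No $\Pi_J$ with $J\supseteq I$ meets $X_I$, so eliminating $X_{I_1}$ acts on $H'$ alone, and Step 5 adds an error $O(\eta)$. The total error is $O(\vartheta\log n)$.

In particular $H\preceq2L$ and $H_{XX}\succeq\frac12\SC(L,Y_I)_{XX}\succ0$. Thus $|y_w|\le\sqrt2\lambda_e\|y\|_H$ for $y$ supported on $X$ and a boundary edge $e$ at $w$. As $\|g\|_H^2=\Psi=O(n)$, one call to the solver implements Step 2.

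Let $\Psi_I$ be the potential of $H$ at node $I$. We have $\sum_es_e\ell(e)\le\Psi_I+1$. With~\eqref{eq:foster} this gives
\begin{equation}\label{eq:kept}
\ell(\text{boundary edges of }H')\le(\Psi_I+1)/\vartheta^2,\qquad\ell(\text{inner edges of }H')=O(|X_I|).
\end{equation}
The key point is that the children share the potential of their parent.

\begin{lem}[Potential]\label{lem:potential}
There is a random variable $\cN_I\ge0$, whose expectation given the input of the last call to $\Elim$ is at most $\alpha|X_I|$, such that
\[
\sqrt{\Psi_{I_1}+\Psi_{I_2}}\le\big(1+O(1/\log\Lambda)\big)\sqrt{\Psi_I}+O\big(\sqrt{|X_I|+\cN_I}\big).
\]
\end{lem}

\begin{proof}
Assume $X=X_I\ne\emptyset$. Let $A=H'_{XX}$, with blocks $1,2$ corresponding to $X_{I_1},X_{I_2}$, and let $f'$ be the vector $f$ of $H'$. Put
\[
\bar A=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad\bar f=f_2'-A_{21}A_{11}^{-1}f_1' .
\]
Since $0\le f'\le f$ and $A\succeq(1-\vartheta^2)H_{XX}$, block elimination gives
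\begin{equation}\label{eq:split}
\|f_1'\|_{A_{11}^{-1}}^2+\|\bar f\|_{\bar A^{-1}}^2=\|f'\|_{A^{-1}}^2\le\Psi_I/(1-\vartheta^2).
\end{equation}

\emph{Left child.} Its matrix is $A_{11}$. Its vector is $f_1'$ plus the contribution of some inner edges of $H'$. By~\eqref{eq:CS} and~\eqref{eq:kept}, $\sqrt{\Psi_{I_1}}\le\|f_1'\|_{A_{11}^{-1}}+O(\sqrt{|X|})$.

\emph{Right child.} Its matrix is $\approx\bar A$, by the error bound of $\Elim$ and the invariant. Call its vector $f''$. Let $S$ and $\widetilde S$ be the exact and the approximate Schur complement of $H'^\circ$ in this call. The block of $S$ on $X_{I_2}$ is $\bar A$. Let $\omega(w,v)$ be the weight in $\widetilde S$ between the port of $w$ and $v\in X_{I_2}$. Let $\xi$ equal $\xi_w=f'(w)/c_w=\E_{u\sim\pi^w}\lambda(u,w)$ at the port of $w$, and $0$ on $X$. By the triangle inequality for $\lambda$,
\[
0\le\E f''(v)\le\underbrace{\sum_w\omega(w,v)\xi_w}_{h_1(v)}+\underbrace{\sum_w\omega(w,v)\lambda(w,v)}_{h_2(v)} .
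\]
For $y$ supported on $X_{I_2}$ we have $h_1^{\mathrm T}y=-\widetilde S(\xi,y)$ and $\bar f^{\mathrm T}y=-S(\xi,y)$. By Jensen's inequality and~\eqref{eq:kept}, $S(\xi)\le\sum_wc_w\xi_w^2\le(\Psi_I+1)/\vartheta^2$. Therefore
\[
\|h_1-\bar f\|_{\bar A^{-1}}\le O(\eta)\sqrt{S(\xi)}=O\big(\sqrt{\Psi_I+1}/\log\Lambda\big).
\]

The diagonal matrix with entries $c_v'=\sum_w\omega(w,v)$ is $\preceq\widetilde S_{22}\preceq\bar A$. Place the port of $w$ at the point $\phi_w$. Then~\eqref{eq:CS} gives
\[
\|h_2\|_{\bar A^{-1}}^2\le\sum_{w,v}\omega(w,v)\lambda(w,v)^2\le\ell(\widetilde S)\le\ell(H'^\circ)=O(|X|),
\]
because the port edges of $H'^\circ$ now have length zero.

Let $\cN_I=\|f''-\E f''\|_{\bar A^{-1}}^2$. The samples are independent. Each contributes to $f''$ either nothing or a vector $\omega_e\lambda_e\one_v$ with $\omega_e\lambda_e^2\le\alpha$. Hence $\E\cN_I\le\alpha\sum_vc_v'(\bar A^{-1})_{vv}\le\alpha|X|$.

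As $\bar A^{-1}$ is entrywise non-negative, $\|\E f''\|_{\bar A^{-1}}\le\|h_1+h_2\|_{\bar A^{-1}}$. We conclude that
\[
\sqrt{\Psi_{I_2}}\le(1+O(\eta))\|\bar f\|_{\bar A^{-1}}+O\big(\sqrt{\Psi_I}/\log\Lambda+\sqrt{|X|+\cN_I}\big).
\]
Combining the bounds for the two children with~\eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nest}]
Part (a) is the invariant, and (c) is the first claim of Lemma~\ref{lem:push}. The sets $X_I$ on one level are disjoint. So $\sum_I\cN_I\le n$ with probability at least $1/2$, by Markov's inequality. Suppose this happens. By Lemma~\ref{lem:potential} and Minkowski's inequality, the square root of the total potential of a level grows by a factor $1+O(1/\log\Lambda)$ and a term $O(\sqrt n)$ per level. At the root it is $O(\sqrt n)$. Hence $\sum_I\Psi_I=O(n\log^3n)$.

The input of each child has leverage at most $\ell(H')$. By~\eqref{eq:kept}, all inputs together have leverage $\wO(n\eta^{-2})$. This proves (d). The edges of one input come from a single use of Lemma~\ref{lem:sample}. Unless that use drew only one edge, each of them has leverage at least $\alpha/2$. This gives (b) and the work bound. We run $O(\log\Lambda)$ independent copies, stop those that exceed these bounds, and keep one that finishes.
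\end{proof}

\section{Perturbation of Heat Forms}\label{sec:heat}

For a graph $G$ and masses $\mu$, the \emph{flow} of a vector $x$ is $u_r=e^{-r\mu^{-1}G}x$, and the \emph{heat form} is
\[
\cE_t(G,\mu)=\int_0^tGe^{-r\mu^{-1}G}\,dr=\mu-\mu e^{-t\mu^{-1}G}.
\]
The integral also makes sense if some masses are infinite, with $1/\infty=0$.

\begin{fact}\label{fact:heat}
The following hold for finite masses, and (a) also for infinite ones.

a. $\cE_t\preceq tG$ and $\int_0^tG(u_r)\,dr\le\cE_t(x)$.

b. $\cE_r\preceq\cE_t\preceq\mu$ and $\|x-u_r\|_\mu^2\le\cE_t(x)$ for $r\le t$.

c. $(x_u-x_v)^2\le(R(u,v)/t+1/\mu_u+1/\mu_v)\,\cE_t(x)$ if $G$ is connected with resistances $R$.

d. $0\le(t/t_0)\cE_{t_0}(x)-\cE_t(x)\le(t/t_0-1)\|x-u_t\|_\mu^2$ for $t_0\le t$.

e. For $k\ge2$, both $1-(1+s/k)^{-k}$ (for $s\ge0$) and $1-(1-s/k)^k$ (for $0\le s\le k$) equal $(1\pm O(1/k))(1-e^{-s})$.

f. If $G'\approx_\zeta G$, then $\cE_t(G',\mu)\approx_\zeta\cE_t(G,\mu)$.
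\end{fact}

\begin{proof}
Parts (a)--(d) are scalar inequalities in an eigenbasis. For (a), the integral equals $\frac12\cE_{2t}(x)$. For (c) use $1/(1-e^{-s})\le1+1/s$. For (d) differentiate $\cE_t/t$ and use $0\le1-e^{-s}-se^{-s}\le(1-e^{-s})^2$. In (e) the two errors are at most $s^2/(k(1+s/2)^2)$ and $s^2e^{-s}/k$. For (f), apply Lemma~\ref{lem:square} $i$ times to $D=\mu$ and $M=\mu-2^{-i}tG$, and let $i\to\infty$.
\end{proof}

The next three lemmas deal with vertices that move very fast, vertices that move very slowly, and light edges.

\begin{lem}[Contraction]\label{lem:contract}
Let $L$ be a connected graph on $V$ with masses $d$. Let $z:V\to Z$ fix the set $Z\subseteq V$ pointwise, and suppose $\sum_vd_vR(v,z(v))\le\zeta^3t$ with $\zeta$ small. Let $\mu$ and $\bar x$ be the masses of the fibres of $z$ and the $d$-weighted means of $x$ on them. Then
\[
\cE_t(L,d)(x)\approx_{O(\zeta)}\|x-\bar x\circ z\|_D^2+\cE_t(\SC(L,Z),\mu)(\bar x).
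\]
\end{lem}

\begin{proof}
Let $k\in[1/\zeta,2/\zeta]$ be a power of two and $s=t/k$. Define $J=(I+sD^{-1}L)^{-1}$ and $J'x=\big((I+s\mu^{-1}\SC(L,Z))^{-1}\bar x\big)\circ z$. Both are stochastic, and $DJ,DJ'$ are symmetric positive semidefinite. Moreover
\[
(D-DJ)(x)=\min_y\big(\|x-y\|_D^2+sL(y)\big),\qquad(D-DJ')(x)=\min_y\big(\|x-y\circ z\|_D^2+sL(y)\big).
\]
Since $\|y-y\circ z\|_D^2\le2\zeta^2sL(y)$, the two objectives agree within $1\pm O(\zeta)$. Lemma~\ref{lem:square} gives $D-DJ'^k\approx_{O(\zeta)}D-DJ^k$. Apply Fact~\ref{fact:heat}.e to both sides.
\end{proof}

\begin{lem}[Freezing]\label{lem:freeze}
Suppose $tG_{FF}\preceq\eta\mu_F$, and let $\mu'$ be $\mu$ with the masses on $F$ made infinite. Then $\cE_t(G,\mu')\approx\cE_t(G,\mu)$.
\end{lem}

\begin{proof}
Let $u,u'$ be the two flows of $x$, and $e,e'$ the two values at $x$. The hypothesis gives $\|(Gy)_F\|_{\mu_F^{-1}}^2\le(\eta/t)G(y)$ for all $y$. Hence
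\[
\Big|\frac{d}{dr}G(u_r,u'_{s-r})\Big|=\big|(Gu_r)_F^{\mathrm T}\mu_F^{-1}(Gu'_{s-r})_F\big|\le\frac\eta t\sqrt{G(u_r)G(u'_{s-r})}.
\]
We have $e-e'=\int_0^t\big(G(u_s,x)-G(x,u_s')\big)ds$. Integrating over $0\le r\le s\le t$, and using Cauchy--Schwarz and Fact~\ref{fact:heat}.a, we get $|e-e'|\le\eta\sqrt{ee'}$.
\end{proof}

\begin{lem}[Light Edges]\label{lem:light}
Fix finite masses $\mu$ and graphs $H,K$.

a. Let $\theta\in[\eta,1]$, $K\preceq4\eta\theta(H+\mu/t)$ and $G=H+K/\theta$. Then
\[
\cE_t(H+K)\approx(1-\theta)\cE_t(H)+\theta\cE_t(G),\qquad\|x-e^{-t\mu^{-1}G}x\|_\mu^2\le O(1)\,\cE_t(H+K)(x).
\]

b. If $tK\preceq\eta^2\mu$, then $\cE_t(H+K)\approx\cE_t(H)+tK$.
\end{lem}

\begin{proof}
Put $K'=K/\theta$. For $s\in[0,1]$ let $u^s$ be the flow of $x$ under $H+sK'$, and let $e(s)=\cE_t(H+sK')(x)$. Differentiating $\langle u_r^s,u_{t-r}^0\rangle_\mu$ in $r$ gives Duhamel's formula
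\[
e(s)=e(0)+s\int_0^tK'(u_r^s,u_{t-r}^0)\,dr .
\]
Let $w=u^s-u^0$, $b=\int_0^tK'(u_r^0)\,dr$ and $\beta=\int_0^tK'(w_r)\,dr$. We have $w_0=0$ and $\mu\dot w=-(H+sK')w-sK'u^0$. Multiplying by $w$ and integrating gives
\[
\tfrac12\|w_r\|_\mu^2+\int_0^rH(w_{r'})\,dr'\le s\sqrt{b\beta}\qquad(r\le t).
\]
The hypothesis now yields $\beta\le12\eta s\sqrt{b\beta}$. So $\sqrt\beta\le12\eta s\sqrt b$ and $\|w_t\|_\mu^2\le24\eta b$.

Put $a=\int_0^tK'(u_r^0,u_{t-r}^0)\,dr$, and note that $|a|\le b$. With Fact~\ref{fact:heat}.a we obtain
\[
|e(s)-e(0)-sa|\le12\eta s^2b,\qquad e(s)\ge s\int_0^tK'(u_r^s)\,dr\ge sb/2 .
\]
Thus $|(1-\theta)e(0)+\theta e(1)-e(\theta)|\le24\eta\theta b=O(\eta)e(\theta)$, and $e(0)=O(e(\theta))$. Also $\|x-u_t^1\|_\mu^2\le2e(0)+48\eta b=O(e(\theta))$, since $\eta\le\theta$. This proves (a).

For (b) take $\theta=1$. By Fact~\ref{fact:heat}.b, $\int_0^tK(u_r^0-x)\,dr\le\eta^2e(0)$. Hence $|a-tK(x)|\le O(\eta)(e(0)+tK(x))$.
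\end{proof}

\section{Spectral Sparsification of Heat Forms at All Times}\label{sec:alltimes}

In this section we prove the continuous-time version of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:heat}
Let $L$ be a connected graph with arbitrary finite positive masses $d$. In $\wO(m+n\eta^{-4})$ work one can compute a schedule of size $\wO(n\eta^{-4})$ whose value at every real $t\ge1$ is a graph $\approx_{O(\eta\log^2\Lambda)}\cE_t(L,d)$.
\end{thm}

\subsection{Epochs and Clusters}

A \emph{$b$-component} is a connected component of the edges of weight at least $b$, after merging parallel edges. Let $b(u,v)$ be the largest $b$ for which $u$ and $v$ share a $b$-component. A path and a cut show that
\begin{equation}\label{eq:bottleneck}
1/(n^2b(u,v))\le R(u,v)\le n/b(u,v).
\end{equation}
Order the vertices by mass, breaking ties by index. Let $b_v$ be the maximum of $b(v,u)$ over heavier vertices $u$. The \emph{parent} of $v$ is the heaviest vertex of its $b_v$-component, and its \emph{lifetime} is $\tau_v=d_v/b_v$. The heaviest vertex has infinite lifetime. Masses and lifetimes do not decrease from a vertex to its parent.

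\emph{Epoch} $j\ge0$ is the interval $[\Lambda^j,\Lambda^{j+1})$. Its \emph{roots} are $Z_j=\{v:\tau_v\ge\Lambda^{j-1}\}$. Let $z_j(v)$ be the first root on the path of parents starting at $v$. The fibres of $z_j$ are the \emph{clusters} of epoch $j$. Clusters only merge as $j$ grows, and each root is the heaviest vertex of its cluster.

The tree of all $b$-components is computed from a maximum spanning tree in nearly linear work and polylogarithmic depth~\cite{WYGS21}. Sorting, prefix sums and pointer jumping then give the parents and the laminar family of all clusters, with their masses. They also let us binary-search the clusters that contain a given vertex.

\begin{lem}\label{lem:clusters}
a. $d_vR(v,z_j(v))\le n^2\Lambda^{j-1}$ for every $v$.

b. If $z=z_j(u)$ and $z'=z_j(v)$ differ, then $b(u,v)\le\Lambda^{1-j}\min\{d_z,d_{z'}\}$.
\end{lem}

\begin{proof}
Each step from a vertex $w$ to its parent on the way to $z_j(v)$ has resistance at most $n/b_w=n\tau_w/d_w\le n\Lambda^{j-1}/d_v$. This proves (a).

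For (b), let $b=b(u,v)$, let $C$ be the $b$-component of $u$ and $v$, and let $h$ be its heaviest vertex. Every $w\in C\setminus\{h\}$ has $b_w\ge b$, and its parent is in $C$. So the paths of parents from $u$ and $v$ stay in $C$ until they reach $h$. As $z\ne z'$, at least one of them lies in $C\setminus\{h\}$. Any root $w$ there has $d_w=\tau_wb_w\ge\Lambda^{j-1}b$. If the other one does not lie there, it is $h$ or an ancestor of $h$, and is heavier still.
\end{proof}

Let $X_j=Z_j\setminus Z_{j+3}$, so that $\sum_j|X_j|\le3n$. A \emph{stage} is an epoch with $X_j\ne\emptyset$, or a maximal run of epochs with $X_j=\emptyset$. There are $O(n)$ stages, and the clusters are constant on each. For each residue modulo $3$, list the first epochs $j_1<\dots<j_q$ of stages with that residue. Then $Z_{j_{i+1}}=Z_{j_i+3}$. We apply Lemma~\ref{lem:nest} to the chain $Z_{j_1}\supseteq\dots\supseteq Z_{j_q}\supseteq Z_{j_q+3}$.

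Now fix $t$ in epoch $j$, and write $X=X_j$. The stage of $j$ has received a graph $H$ whose edges meet $X$, and a graph $\Pi=\sum_I\Pi_I$ on $Z_{j+3}$. Their sum approximates $\SC(L,Z_j)$. Call the roots in $A=X\cup z_{j+3}(X)$ \emph{active}, and those in $F=Z_j\setminus A$ \emph{frozen}. Note that $|A|\le2|X|$.

Since $H+\Pi\preceq2L$, the weight of a pair $uv$ in $H+\Pi$ is at most $2/R(u,v)\le2n^2b(u,v)$. If $u,v$ lie in different clusters of epoch $j+3$, with roots $z,z'$, then Lemma~\ref{lem:clusters}.b bounds this weight by $2n^2\min\{d_z,d_{z'}\}/(\Lambda t)$. This covers all edges of $\Pi$ and all edges at frozen roots. Hence, for every vector $y$ on $Z_{j+3}$,
\begin{equation}\label{eq:slow}
t\Pi\preceq\delta D,\qquad tH_{FF}\preceq\eta\delta D_{FF},\qquad tH(y\circ z_{j+3})\le\delta\|y\|_D^2 .
\end{equation}

Let $\mu$ and $\bar x$ be the masses and means of the clusters of epoch $j$, and let $\cV(x)=\|x-\bar x\circ z_j\|_D^2$. Lemma~\ref{lem:clusters}.a allows us to use Lemma~\ref{lem:contract} with $\zeta=\eta$. With Fact~\ref{fact:heat}.f and Lemma~\ref{lem:light}.b we get
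\begin{equation}\label{eq:three}
\cE_t(L,d)(x)\approx_{O(\eta\log^2\Lambda)}\cV(x)+t\Pi(\bar x)+\cE_t(H,\mu)(\bar x).
\end{equation}

\subsection{The Variance Term}

A large cluster may change in many epochs, so we rebuild its sparsifier only when its mass has grown. For a cluster $C$ let $\kappa_C$ be the least integer power of $1+\eta^2$ that is at least its mass $d(C)$. A \emph{phase} is a maximal chain of clusters with the same $\kappa_C$. Every cluster lies in exactly one phase, because two disjoint subsets cannot both hold more than half of its mass.

A vertex $v\in C$ is \emph{live} if $d_v\ge\kappa_C/\Lambda$, and \emph{retired} otherwise. For a retired vertex, let $h(v)$ be the root of the first cluster in which it is retired. Then $d_{h(v)}\ge\Lambda d_v/(2n)$. While $v$ is live, its cluster has mass in $[d_v,\Lambda d_v]$. So each vertex is live in $O(\eta^{-2}\log\Lambda)$ phases.

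The \emph{core} of $C$ is the set of live vertices of the first cluster of its phase. Its mass is at least $(1-2\eta^2)d(C)$. Let $\pi_C$ be the distribution on the core proportional to $d$. We also write $\pi_z$ for it, where $z$ is the current root of $C$. Live vertices outside the core are \emph{newcomers}.

The $d$-weighted sum of $x_v-\bar x_z$ over the core is minus that over the rest of $C$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
\sum_z\mu_z(\pi_zx-\bar x_z)^2\le O(\eta^2)\cV(x).
\end{equation}
So $\cV(x)\approx\sum_C\sum_{v\in C}d_v(x_v-\pi_Cx)^2$. The newcomers of $C$ have mass at most $2\eta^2d(C)$. The sum of $d_v(x_{h(v)}-\pi_Cx)^2$ over retired $v$ is $O(n^2/\Lambda)\cV(x)$. Therefore
\begin{equation}\label{eq:variance}
\cV\approx\sum_C\kappa_C\Var_{\pi_C}+\sum_C\ \sum_{\text{newcomers }v\in C}d_v\,\one_v\times\pi_C+\sum_{\text{retired }v}d_v\,\one_v\times\one_{h(v)} .
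\end{equation}

Once per phase we sample a graph $\widetilde V_C\approx\Var_{\pi_C}$. We use the cost $1/\pi_C(u)+1/\pi_C(v)$, whose total is the size of the core. Once per phase and newcomer we sample the star $d_v\,\one_v\times\pi_C$, with cost $1/d_u+1/d_v$. The total cost of the stars of a phase is at most the number of its live vertices. In each stage, Lemma~\ref{lem:sample} bounds the joint error of the stars present by $\eta\cV$. All this takes $\wO(n\eta^{-4})$ work and edges. Each of these graphs, and each edge of a retired vertex, is used during one interval of time.

Next we remove the means from~\eqref{eq:three}. Define $\hat x_z=\pi_zx$ for $z\in A$ and $\hat x_z=x_z$ for $z\in F$. We have $\sum_zd_z(x_z-\bar x_z)^2\le\cV(x)$, and $\cE_t(H,\mu)$ is at most $\mu$ and at most $tH$. By~\eqref{eq:slow} and~\eqref{eq:mean}, both $t\Pi(x-\bar x)$ and $\cE_t(H,\mu)(\hat x-\bar x)$ are $O(\eta^2)\cV(x)$. The triangle inequality turns~\eqref{eq:three} into
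\begin{equation}\label{eq:three2}
\cE_t(L,d)(x)\approx_{O(\eta\log^2\Lambda)}\cV(x)+t\Pi(x)+\cE_t(H,\mu)(\hat x).
\end{equation}

\subsection{The Active Term}

Assume $X\neq\emptyset$; otherwise $H=0$. Sparsifying $\cE_t(H,\mu)$ on a grid of times with ratio $1+\eta$ would cost $n\eta^{-5}$ in total. We avoid this by giving coarser grids to the edges of small score. The masses $\mu$ are omitted from the notation.

Let $\theta_i=2^i\eta$ for $0\le i\le\log_2(1/\eta)$. Let $H^{(i)}$ be $H$ without its boundary edges of score at most $\eta\theta_i$, and let $H^{(-1)}=H$. Put
\[
K_i=H^{(i-1)}-H^{(i)},\qquad G_i=H^{(i)}+K_i/\theta_i,\qquad\beta_i=\theta_i\prod_{l<i}(1-\theta_l).
\]
\emph{Grid $i$} is the geometric sequence in the epoch that starts at $\Lambda^j$ and has ratio $1+\eta/\theta_i$. It has $\wO(\theta_i/\eta)$ points. Let $t_i$ be its last point not exceeding $t$.

\begin{lem}\label{lem:peel}
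$\cE_t(H)\approx_{O(\eta\log\Lambda)}\sum_i\beta_i\,(t/t_i)\,\cE_{t_i}(G_i)$.
\end{lem}

\begin{proof}
Let $\rho=\eta\theta_i$ and $K=H-H^{(i)}$. Write a vector on $Z_j$ as $x=x'+y$, where $y$ is its $H$-orthogonal projection onto the vectors supported on $X$. Lemma~\ref{lem:nest}.c gives $K(y)\le\rho H(y)\le\rho H(x)$. By minimality of $x'$ and~\eqref{eq:slow}, $K(x')\le H(x')\le H(x\circ z_{j+3})\le\delta\|x\|_\mu^2/t$. So $K\preceq2\rho(H+\mu/t)$, which implies $K_i\preceq K\preceq4\rho(H^{(i)}+\mu/t)$. By Lemma~\ref{lem:light}.a,
\[
\cE_t(H^{(i-1)})\approx(1-\theta_i)\cE_t(H^{(i)})+\theta_i\cE_t(G_i).
\]
The last $\theta_i$ is $1$, so iterating gives $\cE_t(H)\approx_{O(\eta\log\Lambda)}\sum_i\beta_i\cE_t(G_i)$. As $\prod_{l<i}(1-\theta_l)\ge1/4$, it also gives $\cE_t(H^{(i-1)})\preceq O(1)\cE_t(H)$. Now use Fact~\ref{fact:heat}.d and the second claim of Lemma~\ref{lem:light}.a. Passing from $t$ to $t_i$ changes term $i$ by at most $\beta_i(\eta/\theta_i)\cdot O(\cE_t(H^{(i-1)}))\preceq O(\eta)\cE_t(H)$.
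\end{proof}

A \emph{cell} is a pair $(i,t_i)$ with $t_i$ in grid $i$. We process all cells in parallel, in three steps.

\emph{Step 1: a small heat form.} Form the port graph $G_i^\circ$ with respect to $A$, and give the port of $w$ mass $t_ic_w/\eta$. As $G_i\preceq H/\eta$, Lemma~\ref{lem:freeze} and~\eqref{eq:slow} allow us to make the masses on $F$ infinite in $G_i$. The same lemma applies to the ports of $G_i^\circ$. With these infinite masses the two flows agree on $A$ and are constant elsewhere. So~\eqref{eq:ports} gives
\[
\cE_{t_i}(G_i)(y)\approx\cE_{t_i}(G_i^\circ)(y^\circ)+t_i\sum_wc_w\Var_{\pi^w}(y).
\]
By Lemma~\ref{lem:clusters}.b for epoch $j$, the degree of $z\in A$ in $G_i$ is at most $2n^3\Lambda^2\mu_z/(\eta t_i)$. With $k=\lceil\Lambda^3\rceil$, the matrix $I-(t_i/k)\mu^{-1}G_i^\circ$ is therefore a lazy random walk. Lemma~\ref{lem:static} and Fact~\ref{fact:heat}.e give a graph with $\wO(|X|\eta^{-2})$ edges that approximates $\cE_{t_i}(G_i^\circ)$. After rescaling it does so from below, so its port degrees are at most $t_ic_w$.

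\emph{Step 2: back to the vertices.} Let $Q_{i,t_i}$ be the expansion of this graph, multiplied by $(1-O(\eta\log\Lambda))\beta_i$. By Lemma~\ref{lem:peel} we can choose the factor so that, throughout the epoch,
\begin{equation}\label{eq:Q}
(1-O(\eta\log\Lambda))\cE_t(H)\preceq Q_t:=\sum_i(t/t_i)Q_{i,t_i}\preceq\cE_t(H).
\end{equation}
In the product graph $Q_{i,t_i}$ replace each endpoint $z\in A$ by the distribution $\pi_z$. By~\eqref{eq:product}, the result is
\begin{equation}\label{eq:Gamma}
\Gamma_{i,t_i}(x)=Q_{i,t_i}(\hat x)+\sum_{z\in A}(Q_{i,t_i})_{zz}\Var_{\pi_z}(x).
\end{equation}

\emph{Step 3: sampling.} By~\eqref{eq:variance}--\eqref{eq:Gamma}, $\Gamma_{i,t_i}\preceq O(1)\cE_{t_i}(L,d)$. We sample it with cost $\varrho_{t_i}$ and call the result $\widetilde\Gamma_{i,t_i}$. By Fact~\ref{fact:heat}.c the error is between $\pm\eta\cE_{t_i}(L,d)$. The distributions $\pi_z$ are preprocessed only once per phase.

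\begin{lem}\label{lem:cells}
All cells of all epochs together take $\wO(n\eta^{-4})$ work and produce $\wO(n\eta^{-4})$ edges.
\end{lem}

\begin{proof}
Consider one cell, and drop its indices from $Q$ and $\Gamma$. We have $Q\preceq O(1)\beta_it_iG_i\preceq O(1)t_iH^{(i-1)}$. Also $Q_{zz}\pi_z(u)\le\mu_z\pi_z(u)\le2d_u$. The triangle inequality for $\lambda$ and Lemma~\ref{lem:clusters}.a give
\[
\ell(\Gamma)/t_i\le O(1)\Big(\ell(Q)+\sum_ud_uR(u,z_j(u))\Big)/t_i=O\big(\ell(H^{(i-1)})+1\big).
\]
By~\eqref{eq:slow}, the terms $1/d_z$ of frozen roots add at most $1$ to the cost. For $z\in A$ let $n_z$ be the size of the core, and let $\sigma_z$ be the supremum of $\cE_t(H)_{zz}/\mu_z$ over the epoch. The terms $1/d_u$ of this core add at most $2n_z\sigma_z$. By Lemma~\ref{lem:nest}.b, the work and output of the cell are thus
\[
\wO(\eta^{-2})\cdot\Big(|X|+\ell(H^{(i-1)})+\sum_{z\in A}n_z\sigma_z\Big).
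\]
We show that each term in the parentheses sums to $\wO(n\eta^{-2})$ over all cells. An epoch has $\wO(1/\eta)$ cells, which settles the first term.

For the second term, grid $0$ contributes $\wO(\ell(H))$. For $i\ge1$, the boundary edges of $H^{(i-1)}$ have scores above $\eta\theta_i/2$. So grid $i$ contributes
\[
\wO(\theta_i/\eta)\cdot\Big(|X|+\frac{\sum_es_e\ell(e)}{\eta\theta_i}\Big)=\wO\Big(\frac{|X|}\eta+\frac{\sum_es_e\ell(e)}{\eta^2}\Big).
\]
Lemma~\ref{lem:nest}.d bounds the sum over the epochs.

For the third term, let $C$ be the cluster of $z$ in epoch $j+3$. On $Z_j$ write $\one_z=\one_C-\one_{C\setminus\{z\}}$. By~\eqref{eq:slow} and Fact~\ref{fact:heat}, $\cE_t(H)_{zz}\le2\delta d(C)+2(d(C)-\mu_z)$. Since also $\sigma_z\le1$,
\[
\sigma_z=O\big(\delta+\min\{1,\log(d(C)/\mu_z)\}\big).
\]
Fix a vertex $u$, and sum this over the at most $3n$ epochs in which $u$ is in the core of an active root. In these epochs its cluster has mass in $[d_u,\Lambda d_u]$. The logarithms telescope within each residue of $j$ modulo $3$, so the sum is $O(\log\Lambda)$. Hence the third term sums to $\wO(n/\eta)$.
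\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
For a current cluster $C$ with root $z$, let $g_C(t)=(Q_t)_{zz}$ if $z$ is active, and $g_C(t)=0$ otherwise. The value of the schedule at time $t$ is
\[
\sum_C(\kappa_C-g_C(t))\widetilde V_C+(\text{sampled stars})+(\text{edges of retired vertices})+t\Pi+\sum_i(t/t_i)\widetilde\Gamma_{i,t_i}.
\]
It is a graph, because $g_C(t)\le\mu_z\le\kappa_C$ by~\eqref{eq:Q}. Before sampling, the terms $g_C(t)$ cancel the variances in~\eqref{eq:Gamma} exactly. So the approximation follows from~\eqref{eq:variance}, \eqref{eq:three2} and~\eqref{eq:Q}. Only $O(\log\Lambda)$ cells are in use at one time, so their sampling errors add up to $O(\eta\log\Lambda)\cE_t(L,d)$.

The edges and the work have been counted, and it remains to count pieces. The coefficient of $\Pi_I$ has one piece for each stage below $I$, which gives $O(n\log n)$ in total. The functions $g_C$ have one piece per cell and active root, which gives $\wO(n/\eta)$. Every other coefficient is a single piece.
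\end{proof}

\section{Spectral Sparsification of $\GL$-Matrix Polynomials}\label{sec:poly}

Here we prove Theorems~\ref{thm:main} and~\ref{thm:query}. For $s\in[-1,1]$ the function $k\mapsto1-|s|^k$ is concave and non-decreasing, and vanishes at $0$. So if $k\ge0$ and $k'\ge1$ have the same parity, then
\begin{equation}\label{eq:round}
\pm(B_k-B_{k'})\preceq\frac{|k-k'|}{k'}B_{k'} .
\end{equation}

\subsection{Laplacian Matrices}

By passing to the double cover, we may assume that $L=D-M$ is connected and bipartite, with sides $U$ and $U'$. Let $S=\SC(L,U)$ and $S'=\SC(L,U')$. These are the two diagonal blocks of $B_2$.

\paragraph{Small degrees.} By~\eqref{eq:round}, $\wO(1/\eta)$ exponents represent all $k\le\Lambda$ with error $\eta$. We apply Lemma~\ref{lem:static} to each, in $\wO(m+n\eta^{-3})$ total work.

\paragraph{Large even degrees.} Let $k=2t>\Lambda$. By Fact~\ref{fact:heat}.e, the two blocks of $B_k$ are $\approx\cE_t(S,d)$ and $\approx\cE_t(S',d)$. We approximate $S$ and $S'$ by~\eqref{eq:approxschur}, and apply Fact~\ref{fact:heat}.f and Theorem~\ref{thm:heat}.

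\paragraph{Large odd degrees.} We replace the last step of the walk by a sparse transport plan between the sides.

\begin{lem}\label{lem:coupling}
In $\wO(m)$ work one can find a non-negative $U\times U'$ matrix $W$ with at most $n$ non-zero entries, and with row and column sums $d$, such that
\[
|x^{\mathrm T}(W-M_{UU'})y|\le n^6\sqrt{S(x)S'(y)}\qquad\text{for all }x\in\mathbb R^U,\ y\in\mathbb R^{U'}.
\]
\end{lem}

\begin{proof}
Order the vertices as $v_1,\dots,v_n$ so that every $b$-component is an interval. Then $b(v_i,v_l)=\min_{i\le r<l}b(v_r,v_{r+1})$. The two sides have equal mass. Let $W$ be their monotone coupling in this order, which is found by merging prefix sums. The mass that $W$ moves between $\{v_1,\dots,v_r\}$ and the rest is the difference of the masses of the two sides in this prefix. This is at most the weight of the edges leaving the prefix, hence at most $n^2b(v_r,v_{r+1})$. So $\Delta=W-M_{UU'}$ satisfies $|\Delta_{uv}|\le n^2b(u,v)$.

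All row and column sums of $\Delta$ vanish. Hence $\Delta$ is a sum of at most $n^2$ simple cycles, each with entries alternating between some $a>0$ and $-a$ and agreeing in sign with $\Delta$. Any two vertices of such a cycle have $b\ge a/n^2$, so $R\le n^3/a$ by~\eqref{eq:bottleneck}. The contribution of the cycle does not change when constants are added to $x$ and $y$. We may thus assume that each of them vanishes at some vertex of the cycle. Then the contribution is at most $na\cdot(n^3/a)\sqrt{S(x)S'(y)}$.
\end{proof}

Let $k=2t+1>\Lambda$ and $J=(P^{2t})_{UU}$. For a vector $v=(x,y)$ on $U\cup U'$,
\[
B_k(v)=\|v\|_D^2-2(Jx)^{\mathrm T}M_{UU'}\,y .
\]
Let $B'$ be this form with $W$ in place of $M_{UU'}$. The scalar bound $(1-s)s^{2t}\le(1-s^t)/t$ on $[0,1]$ and the relations $B_2\preceq B_{2t}\preceq B_k$ give $S(Jx)\le B_k(v)/t$ and $S'(y)\le B_k(v)$. By Lemma~\ref{lem:coupling}, $|B'(v)-B_k(v)|\le2n^6t^{-1/2}B_k(v)$. So $B'\approx B_k$.

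Call a pair $a=(u,u')$ with $W_a>0$ a \emph{token}, and give it mass $w_a=W_a$. Lift $x$ and $y$ to tokens by $\tilde x_a=x_u$ and $\tilde y_a=y_{u'}$. For a vector $\xi$ on tokens, let $\bar\xi_u$ be its weighted mean over the tokens at $u\in U$, and put
\[
\cF(\xi)=\|\xi\|_w^2-\langle\bar\xi,J\bar\xi\rangle_D .
\]
Then $0\preceq\cF\preceq w$, and
\begin{equation}\label{eq:tokens}
B'(v)=\|\tilde x-\tilde y\|_w^2+2\cF(\tilde x,\tilde y)\ge\cF(\tilde x)+\cF(\tilde y).
\end{equation}

We build a graph on the tokens. Choose one token at each $u\in U$, and put the sparse approximation of $S$ on the chosen tokens. Join every other token $a$ to the chosen token at its vertex by an edge of weight $\Lambda w_a$. By Lemma~\ref{lem:contract} and Fact~\ref{fact:heat}.e--f, the heat form of this graph at time $t$ is $\approx\cF$. Theorem~\ref{thm:heat} gives, after rescaling, a schedule of graphs $\widetilde\cF$ with $(1-O(\eta\log^2\Lambda))\cF\preceq\widetilde\cF\preceq\cF$. For degree $k$ we output the form
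\[
\|\tilde x-\tilde y\|_w^2+2\widetilde\cF(\tilde x,\tilde y)=\sum_{a,a'}\big(\mathrm{diag}(w)-\widetilde\cF\big)_{aa'}(\tilde x_a-\tilde y_{a'})^2 .
\]
The left side shows that this is a schedule of size $\wO(n\eta^{-4})$. The right side shows that it is a graph, since $\mathrm{diag}(w)-\widetilde\cF$ is non-negative with row sums $w$. It differs from $B'(v)$ by at most $O(\eta\log^2\Lambda)\sqrt{\cF(\tilde x)\cF(\tilde y)}$. By~\eqref{eq:tokens} this is $O(\eta\log^2\Lambda)B'(v)$.

\subsection{SDDM Matrices and Evaluation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a Laplacian, add the schedules for the three ranges of $k$, each restricted to its range.

Now let $D-M$ be SDDM and $s=(D-M)\one$. Join each vertex $v$ to a new ground vertex with weight $s_v$. Let $\omega$ be the least positive edge weight of the resulting graph, and put $g=\omega/(n^2\max_vd_v)$. Every vertex has a path to the ground, so $D-M\succeq gD$. By the Perron--Frobenius theorem, $P$ has spectral radius at most $1-g$. Hence $B_k\succeq gD$ for $k\ge1$, and $B_k\approx D$ for $k>k_0:=g^{-1}\ln(1/\eta)$. For these $k$ we output $D$.

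Give the ground vertex a self-loop that makes its degree $\Omega=k_0\operatorname{tr}(D)/(\eta g)$, and delete its row and column from the $k$-th monomial of this Laplacian. The result is $B_k-E$, where $E$ accounts for the walks that visit the ground. A union bound over the time of a visit and reversibility give $0\le E_{uv}\le kd_ud_v/\Omega$. So $\pm E\preceq\eta gD\preceq\eta B_k$ for $k\le k_0$. For these $k$ we use the Laplacian schedule with that row and column deleted. Its values are positive definite, hence SDDM.

In both cases the error is at most $\eps/3$ if $c$ is small enough. We divide the schedule by $1+\eps/3$. Then $\hB(k)\preceq B_k$, so the diagonal of $\hB(k)$ is at most $d$, and $\hM_k=D-\hB(k)$ is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $\gamma$ be a list of $T$ terms, and let $s$ be the size of the schedule. A piece $(a+bk)\one_J$ contributes $a\sum_{k\in J}\gamma_k+b\sum_{k\in J}k\gamma_k$ to its coefficient. Split the list into groups of at most $s$ terms. In each group, sorting and prefix sums for each parity evaluate all pieces in $\wO(s)$ work. Adding up the groups takes depth $O(\log T)$. This gives $\sum_k\gamma_k\hB(k)$. We sparsify its Laplacian part by effective resistances~\cite{SS11} and rescale as above.

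It remains to replace a Binomial variable $\mathbf k$ with parameters $(N,p)$ by $O(\eps^{-2})$ terms. Put $\bar k=Np$.

Suppose $\bar k\ge\eps^{-2}$. Replace $\mathbf k$ by whichever of $\lfloor\bar k\rfloor$ and $\lfloor\bar k\rfloor+1$ has its parity. The two probabilities are $(1\pm(1-2p)^N)/2$. By~\eqref{eq:round}, the error is $O(\eps)$ provided that $|\mathbf k-\bar k|$ has mean $O(\sqrt{\bar k})$ conditionally on either parity. If $|1-2p|^N\le1/2$, both parities have probability at least $1/4$, and this follows from $\Var(\mathbf k)\le\bar k$. Otherwise $p>1/2$ and $N(1-p)\le1/2$. Then $\Pr[\mathbf k=N-i-1]\le\Pr[\mathbf k=N-i]/(i+1)$, and both conditional means are $O(1)$.

Suppose $\bar k<\eps^{-2}$. If $N\le2\eps^{-2}$, keep all terms. Otherwise $p\le1/2$, and consecutive probabilities have ratio at most $1/4$ beyond $8\eps^{-2}$. As $B_{k+2}\preceq3B_k$ by~\eqref{eq:round}, the terms of each parity decay geometrically from there on. So the first $O(\eps^{-2})$ terms give relative error $\eps$.
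\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $g=\lfloor1/(32\eps^2)\rfloor\ge1$ and $h=\lceil\eps^{-2}\rceil$. Then $a:=n-gh\ge n/2$. The graph $L$ consists of a set $U$ of $a$ vertices and $h$ disjoint paths $(1,b),\dots,(g,b)$, for $b\in[1:h]$. Path edges have weight $ga/h$. Every $u\in U$ is joined to every $(1,b)$ with weight $1/h$. \emph{Layer} $i$ is the set of vertices $(i,b)$. Let $Y_i$ consist of $U$ and the layers $i,\dots,g$, and let $S_i=\SC(L,Y_i)$.

\begin{lem}\label{lem:layer}
Every graph $\widetilde S\approx_\eps S_i$ has at least $a/(64\eps^2)$ edges between $U$ and layer $i$.
\end{lem}

\begin{proof}
In $S_i$ each pair $u,(i,b)$ has weight $\beta/h$, where $\beta=g/(g+i-1)\in[1/2,1]$. There are no edges from $U$ to later layers. For $x$ supported on $U$ we have $S_i(x)\le L(x)=\|x\|^2$. Since $|(\widetilde S-S_i)(x,y)|\le\eps\sqrt{S_i(x)S_i(y)}$, every $y$ satisfies
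\[
\big\|\big((\widetilde S-S_i)y\big)_U\big\|^2\le\eps^2S_i(y).
\]
Let $\omega_{ub}\ge0$ be the weight of the pair $u,(i,b)$ in $\widetilde S$.

First let $y$ be the indicator of path $b$, so that $S_i(y)\le a/h$. The total weight $p_{ub}$ from $u$ to this path is at least $\omega_{ub}$, and $\sum_u(p_{ub}-\beta/h)^2\le\eps^2a/h$. Summing over $b$ gives
\[
\sum_{u,b}\omega_{ub}^2\le2\eps^2a+2a/h\le4\eps^2a .
\]
Next let $y$ be the indicator of layer $i$, so that $S_i(y)\le(1+g)a$. Then $\sum_u(\sum_b\omega_{ub}-\beta)^2\le a/16$, and so $\sum_{u,b}\omega_{ub}\ge a/4$. By Cauchy--Schwarz, at least $(a/4)^2/(4\eps^2a)$ of the $\omega_{ub}$ are non-zero.
\end{proof}

These edge sets are disjoint for different $i$. So sparsifiers of $S_1,\dots,S_g$ use at least $ga/(64\eps^2)\ge2^{-13}\eps^{-4}n$ edges in total. In particular, the size in Theorem~\ref{thm:schur} is optimal up to logarithmic factors in this range of $\eps$.

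\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega$ be a large integer. Give the vertices of layer $l$ mass $\Omega^{2l}$ and those of $U$ mass $\Omega^{2g}$. Put $M=D-L$, which amounts to adding self-loops, and let $k_i=\Omega^{2i-1}$.

We claim that $B_{k_i}/k_i\to S_i$ as $\Omega\to\infty$. By Fact~\ref{fact:heat}.e we may replace $B_{k_i}$ by $\cE_{k_i}(L,d)$. Apply Lemma~\ref{lem:contract} with $Z=Y_i$, mapping $(l,b)$ to $(i,b)$ for $l<i$. The moved vertices have mass $O(k_i/\Omega)$, so we can let $\zeta\to0$. For fixed $x$, the variance term is $o(k_i)$ and $\bar x\to x_{Y_i}$. All masses on $Y_i$ are at least $\Omega k_i$, so $\cE_{k_i}(S_i,\mu)/k_i\to S_i$. This proves the claim.

Suppose that for every large $\Omega$ there were graphs $\hB_{k_i}\approx_\eps B_{k_i}$, $i\in[1:g]$, with fewer than $2^{-13}\eps^{-4}n$ edges in total. Pass to a subsequence on which this edge set is fixed and the bounded matrices $\hB_{k_i}/k_i$ converge. The limits are graphs $\approx_\eps S_i$ on that edge set, which contradicts Lemma~\ref{lem:layer}.
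\end{proof}

\end{document}
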